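# A SHORT PROOF OF THE ORACLE INEQUALITY FOR ROBUST DEEP LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Empirical risk minimization with a Lipschitz loss over norm-constrained neural networks satisfies an oracle inequality even when the covariates have infinite variance and the noise has no moments. We give an elementary, self-contained proof of this theorem, with a smaller constant. The main observation is that taking absolute values in a Rademacher supremum can only permute and lower its values. A network class with $\ell$ hidden layers is therefore dominated by $3^\ell$ copies of the linear class, and one moment computation bounds its complexity. The proof needs neither the convex Ledoux–Talagrand comparison theorem nor any concentration inequality beyond Markov's. As a separate consequence, we combine the observation with Gaussian isoperimetry to reduce the depth factor from order $\sqrt{\ell}$ to order $\sqrt{\log \ell}$.

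## 1 INTRODUCTION

Lipschitz losses, such as the Huber and absolute-deviation losses, are a common defense against heavy-tailed data in deep learning. Anonymous (2026, Theorem 1) justify this practice for networks with bounded Frobenius norms. If the covariates have a finite $p$-th moment, $p\in(1,2]$, then the excess risk is of order $n^{-(p-1)/p}$, whatever the noise. Apart from the product of the layer scales, their bound grows only like the square root of the depth. Obtaining this square root is the difficult part of the proof, and it is imported from Golowich et al. (2020).

This paper makes two contributions.

1. *An elementary proof at full strength.* We prove the theorem under the same assumptions and with a smaller constant, without quoting any result from empirical-process theory. The hidden layers are removed by a deterministic sorting argument. The complete proof is in Sections A.1 and A.2.
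2. *A better dependence on the depth.* The sorting argument gives information that the contraction principle does not. In Section 4, we use it to show that the square root of the depth is not optimal. The first contribution does not depend on this result.

**Literature comparison.** The proof of Anonymous (2026) combines symmetrization, two-sided contraction, the von Bahr–Esseen inequality, and Theorem 1 of Golowich et al. (2020). An earlier guarantee under second moments, due to Lederer (2020), also relies on Golowich et al. Their theorem in turn has two substantial ingredients. The first is the comparison theorem for convex increasing functions of Rademacher suprema (Ledoux & Talagrand, 1991, equation 4.20), applied inside an exponential moment at each layer. The second is bounded-differences concentration, which controls the exponential moment that remains. The easy contraction inequality for expectations is no substitute for the first ingredient, since iterating it costs a factor $2^\ell$ (Neyshabur et al., 2015). Later square-root bounds, including those of Barron & Klusowski (2019), Sellke (2023), and Nakhleh & Nowak (2026), keep the contraction inside an exponential moment.

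We replace the first ingredient by the identity $|v|=\max\{v,-v\}$ and the second by a count of pairings. Working with one-sided suprema also makes the oracle cancel, so the von Bahr–Esseen inequality is not needed.

Several of our steps are borrowed. The normalization of rows goes back to Neyshabur et al. (2015), and the description of a layer as a convex hull appears in Barron & Klusowski (2019). Golowich et al. (2020) introduced the idea of paying a constant per layer inside a rapidly growing function. The passage from excess risk to Rademacher complexity is the textbook one (Meir & Zhang, 2003; Shalev-Shwartz & Ben-David, 2014, Chapter 26), and counting pairings is the classical route to Khintchine's inequality. Sorting pairs of values is the device known as two-point rearrangement or polarization (Baernstein & Taylor, 1976); see Bezdek & Naszódi (2018) for related volume inequalities under coordinatewise contractions. To our knowledge, its use to remove the activations of a network is new, as is the bound in Section 4.

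## 2 SETUP

**Data and loss.** Let $z=(y,\boldsymbol x)$ and $z_i=(y_i,\boldsymbol x_i)$, $i=1,\dots,n$, be i.i.d. in $\mathbb R\times\mathbb R^d$. The loss $\mathfrak h:\mathbb R\to\mathbb R$ satisfies
$$|\mathfrak h(u)-\mathfrak h(v)|\le c\,|u-v|\qquad\text{for all }u,v\in\mathbb R. \tag{LIP}$$
With $\|\cdot\|$ the Euclidean norm, we measure the covariates by
$$s_p:=\big(\mathbb E\|\boldsymbol x\|^p\big)^{1/p}\qquad\text{and}\qquad S:=\Big(\sum_{i=1}^n\|\boldsymbol x_i\|^2\Big)^{1/2}.$$
We take $s_p<\infty$, as the bounds are vacuous otherwise.

**Neural networks.** For matrices $\Theta=(\Theta^\ell,\dots,\Theta^0)$ of fixed compatible sizes, with $\Theta^\ell$ a single row, put
$$\phi_0(\boldsymbol x):=\boldsymbol x,\qquad \phi_j(\boldsymbol x):=\sigma_j\big(\Theta^{j-1}\phi_{j-1}(\boldsymbol x)\big),\qquad \mathfrak f_\Theta(\boldsymbol x):=\Theta^\ell\phi_\ell(\boldsymbol x).$$
The activations $\sigma_1,\dots,\sigma_\ell:\mathbb R\to\mathbb R$ are applied to each coordinate, and
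$$\sigma_j\text{ is }a\text{-Lipschitz},\qquad \sigma_j(\lambda u)=\lambda\sigma_j(u)\quad\text{for all }\lambda\ge0,\ u\in\mathbb R. \tag{AH}$$
The class is $\mathcal F:=\{\mathfrak f_\Theta:\Theta\in\mathcal M\}$, where $\mathcal M$ is any nonempty set with
$$\max_{0\le j\le\ell}\|\Theta^j\|_F\le b\qquad\text{for all }\Theta\in\mathcal M. \tag{M}$$
Our $a,b,c,s_p$ are the quantities $a_{\rm Lip},b_{\mathcal M},c_{\mathfrak h},s^{(p)}_{\boldsymbol x}$ of Anonymous (2026). We abbreviate $L:=a^\ell b^{\ell+1}$. Since $|\sigma_j(u)|\le a|u|$, every $\mathfrak f\in\mathcal F$ satisfies $|\mathfrak f(\boldsymbol x)|\le L\|\boldsymbol x\|$.

**Empirical risk minimization.** Let $\widehat{\mathfrak f}$ be a measurable minimizer of $\sum_i\mathfrak h(y_i-\mathfrak f(\boldsymbol x_i))$ over $\mathcal F$. For a fixed oracle $\mathfrak f^*\in\mathcal F$, the excess loss and excess risk are
$$g_{\mathfrak f}(z):=\mathfrak h(y-\mathfrak f(\boldsymbol x))-\mathfrak h(y-\mathfrak f^*(\boldsymbol x)),\qquad \mathcal E(\mathfrak f):=\mathbb E_z\, g_{\mathfrak f}(z).$$

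**Signs and sets.** Inside expectations, $r$ is uniform on $\{\pm1\}^n$ and independent of the data, and $\mathbb E_r$ averages over $r$ alone. For $u\in\mathbb R^n$ and $U\subset\mathbb R^n$, we write $|u|:=(|u_1|,\dots,|u_n|)$ and $|U|:=\{|u|:u\in U\}$.

**Remark 1** (Measurability). The bound $|g_{\mathfrak f}(z)|\le2cL\|\boldsymbol x\|$ makes the excess losses integrable under any noise. By dominated convergence, $\mathcal E(\mathfrak f_\Theta)$ is continuous in $\Theta$, as is $g_{\mathfrak f_\Theta}(z)$. The suprema over $\mathcal F$ below may thus be taken over a countable dense subset of $\mathcal M$, and they are measurable.

## 3 MAIN RESULTS

### 3.1 The oracle inequality

We first state the guarantee and then the two facts behind it.

**Theorem 1** (Robust deep learning). *Assume (LIP), (AH) and (M). For every $p\in(1,2]$ and $t\in(0,1)$, with probability at least $1-t$,*
$$\mathcal E(\widehat{\mathfrak f})\le 2\sqrt{3(\ell+1)}\;\frac{c\,a^\ell b^{\ell+1}s_p}{t\,n^{(p-1)/p}}.$$

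Theorem 1 of Anonymous (2026) is the same statement with the leading factor
$$4\kappa_{\ell,p}=4\Big(\sqrt{2\log(2)(\ell+1)}+1+2^{(2-p)/p}\Big).$$
Since $12<32\log2$, we have $2\sqrt{3(\ell+1)}<4\kappa_{\ell,p}$ for all $\ell$ and $p$. Their theorem therefore follows.

### 3.2 The sorting principle

Every activation satisfying (AH) is a linear combination of $u$ and $|u|$. The absolute value is thus the only nonlinearity we need to understand.

**Lemma 1** (Sorting). *Let $U\subset\mathbb R^n$ be nonempty and bounded, and let $A:U\to\mathbb R$ be bounded. There is a permutation $\pi$ of the set $\{\pm1\}^n$ such that*
$$\sup_{u\in U}\big(A(u)+\langle r,|u|\rangle\big)\le\sup_{u\in U}\big(A(u)+\langle\pi(r),u\rangle\big)\qquad\text{for all }r\in\{\pm1\}^n.$$

Theorem 1 uses only the case $A=0$. One application per layer reduces networks to linear predictors.

**Proposition 1** (Reduction to linear predictors). *Assume (AH) and (M), and fix $\boldsymbol x_1,\dots,\boldsymbol x_n$. There is a set $\Pi$ of at most $3^\ell$ permutations of $\{\pm1\}^n$ such that*
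$$\sup_{\mathfrak f\in\mathcal F}\sum_{i=1}^n r_i\mathfrak f(\boldsymbol x_i)\le L\max_{\pi\in\Pi}\Big\|\sum_{i=1}^n\pi(r)_i\,\boldsymbol x_i\Big\|\qquad\text{for all }r\in\{\pm1\}^n.$$

Both statements are deterministic. When $r$ is uniform, so is each $\pi(r)$. The right-hand side is then a maximum of at most $3^\ell$ identically distributed norms of Rademacher sums. Such a maximum costs a factor of order $\sqrt{\log 3^\ell}$, which accounts for the depth factor in Theorem 1.

## 4 OPTIMALITY AND LIMITS

Lemma 1 is not an instance of a general contraction principle. Its conclusion already fails for the ReLU. For $U=\{(1,-1)\}$ and $A=0$, the values of $\langle r,u\rangle$ are $2,0,0,-2$. After the ReLU is applied to $u$, they are $1,1,-1,-1$, and no rearrangement of the first list dominates the second. This is why we split each activation into its linear and absolute-value parts.

In return, Lemma 1 compares probabilities, whereas contraction compares expectations of convex functions. Combined with Gaussian isoperimetry, this shows that the order $\sqrt\ell$ can be improved.

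**Theorem 2** (Logarithmic depth factor). *For $\ell\ge1$, Theorem 1 remains true with $2\sqrt{3(\ell+1)}$ replaced by $16\sqrt{\log(2\ell+1)}$.*

With these constants, Theorem 2 improves on Theorem 1 only beyond roughly a hundred layers, so its interest lies in the order of growth. We do not know whether the logarithm can be removed.

## 5 CONCLUSION

The oracle inequality for robust deep learning follows from a sorting argument, a count of pairings, and the textbook reduction to Rademacher complexity. The sorting argument also leads to a logarithmic depth factor. It depends on positive homogeneity, and it remains to be seen whether smooth activations admit a similar treatment.

## REFERENCES

Anonymous. Statistical guarantees for robust deep learning under heavy-tailed noise and covariates. Under review for ICLR 2027, 2026.

Albert Baernstein II and B. A. Taylor. Spherical rearrangements, subharmonic functions, and ∗-functions in n-space. *Duke Mathematical Journal*, 43:245–268, 1976.

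Andrew R. Barron and Jason M. Klusowski. Complexity, statistical risk, and metric entropy of deep nets using total path variation. arXiv:1902.00800, 2019.

Károly Bezdek and Márton Naszódi. The Kneser–Poulsen conjecture for special contractions. *Discrete & Computational Geometry*, 2018. arXiv:1701.05074.

Christer Borell. The Brunn–Minkowski inequality in Gauss space. *Inventiones Mathematicae*, 30:207–216, 1975.

Noah Golowich, Alexander Rakhlin, and Ohad Shamir. Size-independent sample complexity of neural networks. *Information and Inference*, 9(2):473–504, 2020. Numbering follows arXiv:1712.06541.

Johannes Lederer. Risk bounds for robust deep learning. arXiv:2009.06202, 2020.

Michel Ledoux and Michel Talagrand. *Probability in Banach Spaces*. Springer, 1991.

Ron Meir and Tong Zhang. Generalization error bounds for Bayesian mixture algorithms. *Journal of Machine Learning Research*, 4:839–860, 2003.

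Julia Nakhleh and Robert D. Nowak. Deep neural variation spaces: A unifying perspective on depth and complexity. arXiv:2607.05546, 2026.

Behnam Neyshabur, Ryota Tomioka, and Nathan Srebro. Norm-based capacity control in neural networks. In *Conference on Learning Theory*, 2015.

Mark Sellke. On size-independent sample complexity of ReLU networks. arXiv:2306.01992, 2023.

Shai Shalev-Shwartz and Shai Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.

Ohad Shamir. A sample complexity bound for deep neural networks with Frobenius and operator norm constraints. arXiv:2612.08890, 2026.

## A PROOFS

### A.1 Proofs of Lemma 1 and Proposition 1

*Proof of Lemma 1.* For any bounded functions $B$ and $v$ on $U$,
$$\begin{aligned}\sup(B+|v|)&=\max\{\sup(B+v),\ \sup(B-v)\},\\ \sup(B-|v|)&\le\min\{\sup(B+v),\ \sup(B-v)\}.\end{aligned}\tag{1}$$
Let $F_i(r):=\sup_{u\in U}\big(A(u)+\sum_{m\le i}r_m|u_m|+\sum_{m>i}r_mu_m\big)$. Split $\{\pm1\}^n$ into pairs that differ only in coordinate $i$. On each pair, (1) with $v=u_i$ says that the two values of $F_i$ are bounded by the two values of $F_{i-1}$, possibly after a swap. These swaps form a permutation $\pi_i$ with $F_i\le F_{i-1}\circ\pi_i$. Hence $F_n\le F_0\circ\pi_1\circ\dots\circ\pi_n$. □

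*Proof of Proposition 1.* Let $U_j\subset\mathbb R^n$ consist of the vectors $(\langle v,\phi_j(\boldsymbol x_i)\rangle)_{i\le n}$, where $\|v\|\le1$ and the weight matrices range over their Frobenius balls of radius $b$. This set is bounded and symmetric. Put $Z_j(r):=\sup_{u\in U_j}\langle r,u\rangle$. Then
$$Z_0(r)=\Big\|\sum_i r_i\boldsymbol x_i\Big\|\qquad\text{and}\qquad\sup_{\mathfrak f\in\mathcal F}\sum_i r_i\mathfrak f(\boldsymbol x_i)\le b\,Z_\ell(r).$$

By (AH), $\sigma_j(u)=\alpha u+\beta|u|$ with $|\alpha|+|\beta|=\max\{|\sigma_j(1)|,|\sigma_j(-1)|\}\le a$. After normalizing the nonzero rows $w_m$ of $\Theta^{j-1}$, we can therefore write any element of $U_j$ as
$$\sum_m v_m\|w_m\|\,\big(\alpha u^{m}+\beta|u^{m}|\big)\qquad\text{with }u^{m}\in U_{j-1}.$$
By Cauchy–Schwarz, $\sum_m|v_m|\|w_m\|\le b$. The absolute values of the coefficients thus sum to at most $ab$, so that
$$U_j\subset ab\cdot\operatorname{conv}\big(U_{j-1}\cup|U_{j-1}|\cup-|U_{j-1}|\big).\tag{2}$$
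With $\pi$ the permutation of Lemma 1 for $U=U_{j-1}$ and $A=0$, this gives
$$Z_j(r)\le ab\,\max\big\{Z_{j-1}(r),\ Z_{j-1}(\pi(r)),\ Z_{j-1}(\pi(-r))\big\}.$$
The maps $r\mapsto r$, $r\mapsto\pi(r)$ and $r\mapsto\pi(-r)$ are permutations of $\{\pm1\}^n$. Iterating over the $\ell$ layers proves the claim. □

### A.2 Proof of Theorem 1

*Step 1: the complexity of the class.* Fix the data and an integer $k\ge1$, and expand
$$\mathbb E_r\Big\|\sum_i r_i\boldsymbol x_i\Big\|^{2k}=\sum_{i_1,\dots,i_{2k}}\mathbb E_r[r_{i_1}\cdots r_{i_{2k}}]\,\langle\boldsymbol x_{i_1},\boldsymbol x_{i_2}\rangle\cdots\langle\boldsymbol x_{i_{2k-1}},\boldsymbol x_{i_{2k}}\rangle.$$
Each term is at most $\|\boldsymbol x_{i_1}\|\cdots\|\boldsymbol x_{i_{2k}}\|$, and it vanishes unless the $2k$ positions can be split into pairs carrying equal indices. For a fixed pairing, these products of norms sum to $S^{2k}$. The number of pairings is $1\cdot3\cdots(2k-1)$, which is at most $k^k$ by the AM–GM inequality. The moment is therefore at most $k^kS^{2k}$.

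Now apply Proposition 1 and Jensen's inequality, bound the maximum of the $2k$-th powers by their sum, and take $k=\ell+1$:
$$\mathbb E_r\sup_{\mathfrak f}\sum_i r_i\mathfrak f(\boldsymbol x_i)\le L\big(3^\ell k^kS^{2k}\big)^{1/(2k)}\le\sqrt{3(\ell+1)}\,LS.\tag{3}$$

*Step 2: removing the loss.* Keep the data fixed. For any bounded $B:\mathcal F\to\mathbb R$ and any $\mathfrak f_1,\mathfrak f_2\in\mathcal F$, (LIP) gives
$$\begin{aligned}B(\mathfrak f_1)+g_{\mathfrak f_1}(z_i)+B(\mathfrak f_2)-g_{\mathfrak f_2}(z_i)&\le B(\mathfrak f_1)+B(\mathfrak f_2)+c\,|\mathfrak f_1(\boldsymbol x_i)-\mathfrak f_2(\boldsymbol x_i)|\\&\le\sup_{\mathfrak f}\big(B(\mathfrak f)+c\,\mathfrak f(\boldsymbol x_i)\big)+\sup_{\mathfrak f}\big(B(\mathfrak f)-c\,\mathfrak f(\boldsymbol x_i)\big).\end{aligned}$$
Taking suprema over $\mathfrak f_1$ and $\mathfrak f_2$ and dividing by two, we obtain
$$\mathbb E_{r_i}\sup_{\mathfrak f}\big(B(\mathfrak f)+r_ig_{\mathfrak f}(z_i)\big)\le\mathbb E_{r_i}\sup_{\mathfrak f}\big(B(\mathfrak f)+c\,r_i\mathfrak f(\boldsymbol x_i)\big).$$
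Use this for $i=1,\dots,n$ in turn, with the other signs fixed and $B$ the sum of the other terms. The result is
$$\mathbb E_r\sup_{\mathfrak f}\sum_i r_ig_{\mathfrak f}(z_i)\le c\,\mathbb E_r\sup_{\mathfrak f}\sum_i r_i\mathfrak f(\boldsymbol x_i).\tag{4}$$

*Step 3: the excess risk.* Let $G:=\sup_{\mathfrak f}\sum_i\big(\mathcal E(\mathfrak f)-g_{\mathfrak f}(z_i)\big)$. We have $G\ge0$ because $g_{\mathfrak f^*}=0$, and $n\,\mathcal E(\widehat{\mathfrak f})\le G$ because $\sum_i g_{\widehat{\mathfrak f}}(z_i)\le0$. Let $(z_i')$ be an independent copy of the sample. Exchanging $z_i$ with $z_i'$ preserves the joint law, so Jensen's inequality gives
$$\mathbb EG\le\mathbb E\sup_{\mathfrak f}\sum_i\big(g_{\mathfrak f}(z_i')-g_{\mathfrak f}(z_i)\big)=\mathbb E\sup_{\mathfrak f}\sum_i r_i\big(g_{\mathfrak f}(z_i')-g_{\mathfrak f}(z_i)\big)\le2\,\mathbb E\sup_{\mathfrak f}\sum_i r_ig_{\mathfrak f}(z_i).$$
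Since $1<p\le2$, we also have $\mathbb ES\le\mathbb E\big(\sum_i\|\boldsymbol x_i\|^p\big)^{1/p}\le n^{1/p}s_p$. Together with (3) and (4), this yields
$$\mathbb EG\le2\sqrt{3(\ell+1)}\,cL\,n^{1/p}s_p.$$
By Markov's inequality, $G\le\mathbb EG/t$ with probability at least $1-t$. Dividing by $n$ completes the proof. □

### A.3 Proof of Theorem 2

This section is not needed for Theorem 1. By Steps 2 and 3 above, it suffices to replace (3) by
$$\mathbb E_r\sup_{\mathfrak f}\sum_i r_i\mathfrak f(\boldsymbol x_i)\le8\sqrt{\log(2\ell+1)}\,LS.\tag{5}$$
The idea is that subtracting two nonnegative vectors loses norm. If the supremum rewards the norm, this loss makes the tail probabilities add over the layers instead of tripling. Loss of norm across layers is used in different ways by Sellke (2023) and Shamir (2026).

If $LS=0$, both sides of (5) vanish. Otherwise, rescale the inputs so that $S=1$. With $U_j$ and $Z_0$ as in Section A.1, define
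$$K_0:=U_0,\qquad K_{j+1}:=\operatorname{conv}\big(K_0\cup|K_j|\cup-|K_j|\big).$$
By induction, these sets are convex, symmetric, increasing in $j$, and contained in the Euclidean unit ball. In particular, $K_{j+1}$ contains $K_j\cup|K_j|\cup-|K_j|$, so (2) gives $U_j\subset(ab)^jK_j$.

Let $\gamma$ be a standard Gaussian vector in $\mathbb R^n$, and set
$$\lambda:=\sqrt{2\log(2\ell+1)},\qquad\delta:=\tfrac12e^{-\lambda^2/2}=\frac1{4\ell+2},\qquad m:=\sqrt2+3\lambda,$$
$$W_j^s(\gamma):=\sup_{v\in\operatorname{conv}|K_j|}\big(\langle\gamma,v\rangle+s\|v\|\big)\quad(s\ge0),\qquad q_j:=\mathbb P\big(W_j^{2\lambda}(\gamma)>m\big).$$
By convexity, the supremum defining $W_j^s$ may be restricted to $|K_j|$. For every nonempty bounded $U\subset\mathbb R^n$, we have
$$\mathbb P\Big(\sup_{u\in U}\big(\langle\gamma,|u|\rangle+2\lambda\|u\|\big)>m\Big)\le\mathbb P\Big(\sup_{u\in U}\big(\langle\gamma,u\rangle+2\lambda\|u\|\big)>m\Big).\tag{6}$$
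To see this, write $\gamma_i=r_i|\gamma_i|$ and condition on $|\gamma|$, whose entries are almost surely positive. Then apply Lemma 1 to the vectors $(|\gamma_i|u_i)_{i\le n}$ with offsets $2\lambda\|u\|$.

*Step 1: the linear class.* The function $Z_0(\gamma)=\|\sum_i\gamma_i\boldsymbol x_i\|$ is 1-Lipschitz and has second moment $1$, so $\mathbb P(Z_0(\gamma)\le\sqrt2)\ge1/2$. By (6) and Theorem 3 in Appendix B,
$$q_0\le\mathbb P\big(Z_0(\gamma)+2\lambda>m\big)\le\delta.\tag{7}$$

*Step 2: halving the reward.* If $\|\gamma-\gamma'\|\le\lambda$, then $W_j^\lambda(\gamma)\le W_j^{2\lambda}(\gamma')$ by Cauchy–Schwarz. Theorem 3, applied to the closed set $\{W_j^{2\lambda}\le m\}$, therefore shows that
$$q_j\le\tfrac12\quad\Longrightarrow\quad\mathbb P\big(W_j^\lambda(\gamma)>m\big)\le\delta.\tag{8}$$

*Step 3: adding a layer.* Every $u\in K_{j+1}$ is a convex combination
$$u=\theta_0u^0+\theta_1v-\theta_2v'\qquad\text{with }u^0\in K_0,\quad v,v'\in\operatorname{conv}|K_j|.$$
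Let $U$ be the set of those $u$ that have such a representation with $\theta_2\|v'\|\le\theta_1\|v\|$. For each $u\in K_{j+1}$, at least one of $u$ and $-u$ lies in $U$. Hence $|U|=|K_{j+1}|$.

The vectors $v$ and $v'$ have nonnegative entries, so $\langle v,v'\rangle\ge0$. For $u\in U$, represented as above, it follows that
$$\|\theta_1v-\theta_2v'\|\le\sqrt{\theta_1^2\|v\|^2+\theta_2^2\|v'\|^2}\le\theta_1\|v\|+\tfrac12\theta_2\|v'\|,$$
and consequently
$$\langle\gamma,u\rangle+2\lambda\|u\|\le\theta_0\big(Z_0(\gamma)+2\lambda\big)+\theta_1W_j^{2\lambda}(\gamma)+\theta_2W_j^\lambda(-\gamma).$$
The right-hand side exceeds $m$ only if one of the three averaged quantities does. By (6), (7), (8) and the symmetry of $\gamma$, we get $q_{j+1}\le q_j+2\delta$ whenever $q_j\le1/2$. Induction gives $q_j\le(2j+1)\delta\le1/2$ for all $j\le\ell$.

*Step 4: returning to signs.* The function $F(\gamma):=\sup_{u\in K_\ell}\langle\gamma,u\rangle$ is convex and 1-Lipschitz, and
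$$F(\gamma)\le\max\big\{Z_0(\gamma),\ W_{\ell-1}^\lambda(\gamma),\ W_{\ell-1}^\lambda(-\gamma)\big\}.$$
By (7) and (8), $\mathbb P(F(\gamma)>m)\le3\delta\le1/2$. Theorem 3 then gives $\mathbb EF(\gamma)\le m+\sqrt{\pi/8}$. Since $\mathbb E|\gamma_i|=\sqrt{2/\pi}$, Jensen's inequality conditionally on the signs of $\gamma$ yields
$$\mathbb E_rF(r)\le\sqrt{\pi/2}\;\mathbb EF(\gamma)\le\sqrt\pi+\frac\pi4+3\sqrt{\pi\log(2\ell+1)}\le8\sqrt{\log(2\ell+1)}.$$
The last step uses $\log(2\ell+1)\ge1$ and $4\sqrt\pi+\pi/4<8$. Finally, $\sup_{\mathfrak f}\sum_i r_i\mathfrak f(\boldsymbol x_i)\le bZ_\ell(r)\le LF(r)$, which proves (5). □

## B CLASSICAL RESULTS

The following result is used only for Theorem 2.

**Theorem 3** (Gaussian isoperimetry; Borell, 1975; Ledoux & Talagrand, 1991, Section 1.1). *Let $\gamma$ be a standard Gaussian vector in $\mathbb R^n$, and let $C\subset\mathbb R^n$ be closed with $\mathbb P(\gamma\in C)\ge1/2$. Then*
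$$\mathbb P\big(\operatorname{dist}(\gamma,C)>s\big)\le\tfrac12e^{-s^2/2}\qquad\text{for all }s\ge0.$$
*In particular, if $F$ is 1-Lipschitz and $\mathbb P(F(\gamma)\le m)\ge1/2$, then $\mathbb P(F(\gamma)>m+s)\le\frac12e^{-s^2/2}$ for all $s\ge0$, and integration gives $\mathbb EF(\gamma)\le m+\sqrt{\pi/8}$.*
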